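# Adversarial Slate Semi-Bandits with General Rewards: The Learning Exponents Are 0, 1, and Every Real Number from 2 On

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly picks an ordered slate of $K$ out of $N$ arms, sees their outcomes, and earns a known function of them. For fixed $K$, we study the exponent $\alpha$ at which $N^\alpha$ rounds begin to push the per-round minimax regret below a fixed accuracy. Known rates for nonlinear links give integer exponents, with one unit for each arm in a hidden interaction. We determine all exponents that occur as $K$, the reward and the accuracy vary: they are $0$, $1$, and every real $\alpha\ge2$. The exclusion of $(0,1)$ and $(1,2)$ holds for every bounded reward, including every link of a sum. For the converse, we construct rewards whose exponent at accuracy $1/2$ is one plus the value of an entropy program. They use finite outcome sets for rational exponents and countable ones otherwise. For finite reward tables, it is undecidable whether this exponent equals $3$. For links $g(\sum_i v_i)$ on unordered sets, every sufficiently large real exponent occurs at accuracy one, provided outcomes are confined to a prescribed countable subset of $[0,1]$. Whether such links have non-integer exponents with unrestricted outcomes remains open.

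## 1 Introduction

A nonlinear reward can depend on correlations that are visible only when several arms are played together. How long does it take to find them?

The existing answers count subsets. Simchowitz et al. (2016) hid a good set behind high-order dependence. Han et al. (2021) proved that a degree-$d$ link with $d<K$ has regret $\widetilde\Theta(\sqrt{N^dT})$ under scalar feedback. Anonymous (2026), our starting point, extended this rate to semi-bandit feedback. That paper charges an $s$-arm interaction its amplitude times a coverage cost of order $\min\{T,\sqrt{N^sT}\}$. Weak interactions can be ignored at a given accuracy, so the relevant order may be smaller than the degree. The paper leaves this minimax *effective order* unidentified.

We define the effective order $\operatorname{ord}_f(\varepsilon)$ of a reward $f$ as the infimum of the exponents $\alpha$ for which $N^\alpha$ rounds bring the limiting per-round regret below $\varepsilon$. Subset counting suggests that it is an integer. This is true below two and false above.

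**Theorem 1 (Classification of effective orders).** *Consider semi-bandits on ordered slates with a known reward $f:\mathcal X^K\to[0,1]$.*

*(a) For every $f$ and $\varepsilon\in(0,1]$, we have $\operatorname{ord}_f(\varepsilon)\in\{0,1\}\cup[2,K]$.*

*(b) Every $\alpha\in\{0,1\}\cup[2,\infty)$ equals $\operatorname{ord}_f(1/2)$ for some $K$, some countable $\mathcal X$ and some $f$. If $\alpha$ is rational, $\mathcal X$ can be finite.*

**Two plateaus.** For every reward, the limiting per-round regret is the same at all horizons $N\log N\ll T\ll N^2$. It is also constant over $\log N\ll T\ll N$. Both statements apply directly to the model of Anonymous (2026).

**Shared variables.** Suppose arms are edges of an unknown graph, and each edge shows random bits attached to its endpoints. Let the reward depend on a parity over a triangle. Observing pairs reveals which edges meet, and $N$ edges form only $O(N^{3/2})$ triangles. Adding one independent hidden choice gives order $5/2$. The main work is to show that no adversary can do better, even by using outcomes that only roughly resemble a graph.

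**No computable formula.** Replacing the triangle by a general pattern of shared variables turns the effective order into an entropy program. These programs take every real value from one on, and they can express membership in the closed entropy cone. As a result, no algorithm decides from a finite reward table whether its order is $3$.

**Contribution and positioning.** The contributions are the plateau theorem, the entropy formula for adversarial regret, and the patterns with irrational exponents. Table 1 lists the closest results.

*Table 1: Closest results.*

| Work | Result | Difference here |
|---|---|---|
| Han et al. (2021); Anonymous (2026) | Integer exponents for links of a sum; in the latter, matching amplitude laws for positive polynomial mixtures. | All fixed-accuracy exponents of general slate rewards. |
| Brakensiek et al. (2025) | Every rational $s\ge1$ is the non-redundancy exponent of a constraint predicate. | A statistical problem in which constraints may hold only approximately. The interval $(1,2)$ is excluded, and irrational values occur with countable alphabets. |
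| Hanneke & Yang (2023) | Learnability of an infinite bandit class can be independent of ZFC. | Turing undecidability of an exponent, for finite tables. |

Several tools are borrowed. Our rational patterns use the same direct-product and Shearer device as Brakensiek et al. (2025). Bounds on the number of consistent tuples, through covers and entropy, come from the study of joins (Atserias et al., 2013; Gottlob et al., 2012). Hiding by parity follows Simchowitz et al. (2016) and Anonymous (2026). The reduction in Section 2.3 is a simple form of the methods of Russo & Van Roy (2016), Lattimore & Szepesvári (2019) and Foster et al. (2022).

## 2 Problem Setup and Background

### 2.1 Semi-bandits with a general known reward

Fix an outcome set $\mathcal X$ and a known reward $f:\mathcal X^K\to[0,1]$. A *slate* is a tuple $B=(B_1,\dots,B_K)$ of distinct arms in $[N]$. An oblivious adversary fixes $v_1,\dots,v_T\in\mathcal X^N$. In round $t$ the learner picks a slate $B^t$, observes its $K$ outcomes $v_{t,B^t}$, and earns $f(v_{t,B^t})$. The minimax regret is

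$$\mathfrak R_f(N,T)=\inf_\pi\sup_{v_{1:T}}\Big\{\max_B\sum_{t}f(v_{t,B})-\mathbb E_\pi\sum_t f(v_{t,B^t})\Big\}.$$

A policy $\pi$ is any map from histories to distributions over slates. The model of Anonymous (2026) is the case $\mathcal X=[0,1]$ and $f(x)=g(x_1+\dots+x_K)$, where the ordering is irrelevant.

### 2.2 Effective order

For $\alpha>0$ and $\varepsilon\in(0,1]$, set

$$\rho_f(\alpha)=\limsup_{N\to\infty}\frac{\mathfrak R_f(N,\lceil N^\alpha\rceil)}{\lceil N^\alpha\rceil},\qquad \operatorname{ord}_f(\varepsilon)=\inf\{\alpha>0:\rho_f(\alpha)<\varepsilon\}.$$

For a polynomial link of degree $1\le d<K$, the earlier results give $\operatorname{ord}_f(\varepsilon)=d$ for all small $\varepsilon$.

### 2.3 Planted instances

An *instance* consists of a random slate $S$, a law $P_s$ for each value $s$ of $S$, and a reference law $P_0$. All laws are finitely supported on $\mathcal X^N$. A superscript denotes the marginal on a set of arms. Define

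$$\mathrm{gap}=\mathbb E\,\mathbb E_{P_S}f(v_S)-\max_B\mathbb E_{P_0}f(v_B),\qquad \mathrm{leak}=\max_B\mathbb E\,D_{\mathrm{KL}}(P_S^B\|P_0^B).$$

The two terms of the gap are the *planted value* and the *reference value*. Let $\Delta(N,\delta)\ge0$ be the supremum of the gap over instances with leak at most $\delta$.

**Lemma 2.** *For $\delta>0$, $\mathfrak R_f(N,T)\le T\Delta(N,\delta)+K\log N/\delta$. Suppose the adversary must use a sequence with a perfect slate, meaning one that earns $1$ in every round. Then the same bound holds with $\Delta$ restricted to instances of planted value $1$.*

**Lemma 3.** *If an instance has $\mathbb E\,\mathrm{TV}(P_S^B,P_0^B)\le q$ for every slate $B$, then $\mathfrak R_f(N,T)\ge T(\mathrm{gap}-Tq)$.*

**Lemma 4 (Transfer).** *Suppose the leak is at most $\delta$. Let $W(S)$ be a set of at most $K$ arms that takes at most $L$ values. Then $\mathbb E\,\mathrm{TV}(P_S^{W(S)},P_0^{W(S)})\le\sqrt{L\delta/2}$.*

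Appendix A proves these lemmas. By Lemma 2,

$$\rho_f(\alpha)\le\limsup_{N}\Delta(N,N^{-\alpha'})\qquad\text{whenever }\alpha'<\alpha.\tag{1}$$

Taking $W(S)=S$ in Lemma 4 then gives $\rho_f(\alpha)=0$ for $\alpha>K$.

## 3 Orders Below Two Are Integers

Suppose an instance has leak much smaller than $1/N$. Then a single planted arm looks like a random arm drawn from the same position of $S$. We build a new problem in which a planted slate is surrounded by such decoys, resampled in every round. The learner now needs two planted arms at once to see anything. Because the decoys are resampled, the new problem can have any number of arms.

**Theorem 5 (Plateaus).** *For every reward $f$ and $j\in\{0,1\}$, there is a constant $\rho_j$ such that, for all $N\ge K$ and $T\ge1$,*

$$\frac{\mathfrak R_f(N,T)}{T}\ge\rho_j-T\Big(\frac{2K^2}{N}\Big)^{j+1}.$$

*Moreover, $\mathfrak R_f(N,T)/T\to\rho_j$ whenever $N\to\infty$ and $N^j\log N\ll T\ll N^{j+1}$.*

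Thus $\rho_f$ is constant on $(0,1)$ and on $(1,2)$, which proves Theorem 1(a). Appendix A.2 gives the proof. The argument stops at $j=1$ because two planted arms need not look like two independent decoys.

## 4 Hidden Interactions Among Shared Variables

### 4.1 Patterns

A *pattern* consists of:

- a finite or countable set $E$ of variables;
- *slots* $E_1,\dots,E_k\subseteq E$ that cover $E$;
- *targets* $A_1,\dots,A_J\subseteq E$;
- homogeneous $\mathbb F_2$-linear equations, each involving finitely many variables from a single slot.

For an $\mathbb F_2$-vector space $V$, let $V^{(E)}$ denote the finitely supported maps $E\to V$. A *solution* is an element of $V^{(E)}$ that satisfies the equations. The *exponent* of the pattern is

$$\beta=\sup_U\frac{\min_jH(U_{A_j})}{\max_iH(U_{E_i})}.\tag{2}$$

Here $U$ ranges over nonconstant random solutions, over any $V$, that take finitely many values.

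### 4.2 From a pattern to a reward

Call the pairs $(j,e)$ with $e\in A_j$ *channels*. Let $D$ be the set of channels and put $V=\mathbb F_2^{(D)}$. An outcome is a pair $(x,y)$ with *data* $x\in V^{(E)}$ and a bit $y$. The outcome set is countable, and it is finite if $E$ is finite.

A slate has $K=k+2J$ positions, named $1,\dots,k$ and $(j,\pm)$ for $j\in[J]$. Suppose some solution $\xi$ agrees on $E_i$ with the data in position $i$, for every $i\le k$. In that case put

$$b_j=\sum_{e\in A_j}\xi_e(j,e)\in\mathbb F_2,\qquad t_j=(y_{j,+}-y_{j,-})(-1)^{b_j}\in\{-1,0,1\}.$$

If there is no such solution, put $t_j=0$. The reward is

$$f=\frac12+\frac1{2J}\sum_{j=1}^Jt_j.\tag{3}$$

Exchanging the arms in positions $(j,+)$ and $(j,-)$ negates $t_j$. Hence, for every instance and every slate $B$,

$$\text{reference value}\ \ge\ \frac12+\frac1{2J}\sum_j\big|\mathbb E_{P_0}t_j(v_B)\big|.\tag{4}$$

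In particular, no gap exceeds $1/2$.

### 4.3 A matching entropy law

**Theorem 6 (Entropy formula).** *Let a pattern have exponent $\beta\ge1$, let $f$ be the reward (3), and let $T=\lceil N^\alpha\rceil$.*

*(a) If $0<\alpha<1+\beta$, then $\mathfrak R_f(N,T)/T\to1/2$.*

*(b) If $\alpha>1+\beta$, then $\rho_f(\alpha)<1/2$.*

*Hence $\operatorname{ord}_f(1/2)=1+\beta$. If $J=1$ and the adversary must use a sequence with a perfect slate, the per-round minimax regret tends to $1/2$ in case (a) and to $0$ in case (b).*

For the lower bound, arms are labelled by the slot values of a typical solution. Each arm shows random linear measurements of its label.

For the upper bound, we sample $O(\log N)$ outcome vectors and record what each candidate slate shows on them. These records are solutions, and each slot of a record takes at most $N$ values. Definition (2) therefore limits the number of substantially different candidates. Appendix B gives both arguments.

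## 5 Which Orders Occur

**Rational orders.** For integers $r\ge w\ge1$, take $E=\mathbb Z_r$ with no equations and the single target $E$. Let the slots be the $r$ cyclic intervals of length $w$. Each variable lies in $w$ slots, so Shearer's inequality (Chung et al., 1986) gives $wH(U)\le\sum_iH(U_{E_i})$. Independent fair bits attain equality, so $\beta=r/w$. The triangle, with $r=3$ and $w=2$, gives a reward of order $5/2$ with $K=5$.

Monotonicity and Lipschitz continuity do not remove these orders.

**Corollary 7.** *Every rational $\alpha\ge2$ is the effective order, at some accuracy, of a coordinatewise increasing Lipschitz reward $f:[0,1]^K\to[0,1]$ on ordered slates.*

**Irrational orders.** To pass to a limit, we need patterns with convergent exponents and a bounded number of slots. We obtain them by adding one string of variables to a cyclic rotation of another. The rotation number then appears as a coefficient in an entropy inequality.

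**Theorem 8.** *Every real $\beta>1$ is the exponent of a countable pattern with one target. For $2\le\beta<3$, fewer than $6\cdot10^6$ slots suffice.*

A constant reward has order $0$. The ordinary bandit, with $K=1$ and $f(x)=x$ on $\{0,1\}$, has order $1$. Together with the rational patterns and Theorems 6 and 8, these examples prove Theorem 1(b).

**Undecidability.** With several targets, a pattern can impose both upper and lower bounds on joint entropies.

**Theorem 9.** *No algorithm, given $K$, a finite set $\mathcal X$ and a table $f:\mathcal X^K\to\mathbb Q\cap[0,1]$, decides whether $\operatorname{ord}_f(1/2)=3$. This holds even under the promise that the order lies in $[2,3]$.*

Appendix C proves these three statements.

## 6 A Complementary Result for Links of a Sum

The reward (3) distinguishes positions. With unordered actions, each outcome must announce which slot it fills, and the adversary may change an arm's role in every round. We can tolerate this by adding enough arms that carry only independent noise.

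**Theorem 10.** *Let a pattern have $k$ slots and exponent $\beta>0$. Let $F\ge k$ be an integer and put $K=k+F$. There are a countable set $\mathcal X\subset[0,1]$ and a link $g:[0,K]\to[0,1]$ such that $f(x)=g(\sum_ix_i)$, with outcomes in $\mathcal X$, satisfies*

$$\rho_f(\alpha)=1\quad(0<\alpha<F+\beta),\qquad\rho_f(\alpha)<1\quad(\alpha>F+\beta).$$

*If the pattern is finite, then for every $\eta>0$ some finite subset of $\mathcal X$ gives an order in $[F+\beta,F+\beta+\eta]$ at some accuracy below one.*

The triangle yields a link on six-element sets with $\operatorname{ord}_f(1)=9/2$. By Theorem 8, every sufficiently large real number also occurs. The proof is in Appendix D.

## 7 Scope and Limitations

All results fix $K$ and let $N$ grow. The upper bounds are information-theoretic, and the lower bounds use i.i.d. outcomes.

The rewards with non-integer order are built for the purpose. Against unrestricted sequences, we identify their order at one accuracy, and the drop in regret beyond the threshold may be small. The full drop from $1/2$ to $0$ is proved only for one target and sequences with a perfect slate.

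For links of a sum with outcomes ranging over all of $[0,1]$, we prove Theorem 5 but do not settle whether non-integer orders occur. We also leave open whether finite tables can have irrational orders.

## A Planted Instances and the Plateau Theorem

### A.1 Proofs of Lemmas 2–4

*Lemma 2.* Policies form a compact product of simplices, and the regret on a fixed sequence is continuous in the policy. It therefore suffices to meet the bound on every finite set of sequences. By von Neumann's minimax theorem, it suffices to bound the Bayes regret for every finitely supported prior.

Let $S$ be the best slate in hindsight. In round $t$, the posterior defines an instance: $P_s$ is the law of $v_t$ given the history and $S=s$, and $P_0$ is its law given the history alone. The leak of this instance is the largest mutual information about $S$ that a slate can provide.

If the leak exceeds $\delta$, play a slate that attains it. Since $H(S)\le K\log N$, the chain rule bounds the expected number of such rounds by $K\log N/\delta$. Each costs at most one. In every other round, play a slate that attains the reference value. The conditional regret is then the gap, which is at most $\Delta(N,\delta)$.

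If every sequence has a perfect slate, every posterior instance has planted value $1$. ∎

*Lemma 3.* Draw $S$, and then draw $v_1,\dots,v_T$ i.i.d. from $P_S$. Given $S=s$, couple the history round by round with the history under $P_0$. The two differ with probability at most $\sum_t\mathbb E_0\mathrm{TV}(P_s^{B^t},P_0^{B^t})$, where $\mathbb E_0$ refers to play under $P_0$. The average of this bound over $s$ is at most $Tq$.

The learner's total reward is a function of the history with values in $[0,T]$. Its mean is therefore at most $T$ times the reference value, plus $T^2q$. In expectation, the slate $S$ earns $T$ times the planted value. ∎

*Lemma 4.* Sum over the possible values $W$ of $W(S)$:

$$\mathbb E D_{\mathrm{KL}}(P_S^{W(S)}\|P_0^{W(S)})\le\sum_W\mathbb E D_{\mathrm{KL}}(P_S^W\|P_0^W)\le L\delta.$$

Now apply the inequalities of Pinsker and Jensen. ∎

### A.2 Proof of Theorem 5

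Set $\rho_j=\lim_{\kappa\downarrow0}\limsup_M\Delta(M,\kappa M^{-j})$. Lemma 2 with $\delta=\kappa N^{-j}$ gives $\limsup\mathfrak R_f/T\le\rho_j$ when $T\gg N^j\log N$. It remains to prove the finite lower bound.

Fix $N$, $T$ and small $\eta,\kappa>0$. Take an instance on some number $M$ of arms with gap at least $\rho_j-\eta$ and leak at most $\kappa M^{-j}$.

**Removing heavy arms.** We use the conditioning step familiar from sunflower arguments. With probability at least $\eta/2$, the value $\mathbb E_{P_S}f(v_S)$ is at least its mean minus $\eta$. Condition $S$ on this event.

While some unfrozen position $S_i$ has an atom of conditional mass above $\eta$, condition on that atom and call the position *frozen*. This happens at most $K$ times. Call the remaining positions *diffuse*. Keeping $P_0$ unchanged, we obtain an instance with

$$\mathrm{gap}\ge\rho_j-2\eta,\qquad\mathrm{leak}\le\kappa'M^{-j},\qquad\kappa'=2\kappa/\eta^{K+1}.$$

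We claim that

$$\mathfrak R_f(N,T)/T\ge\rho_j-(2+K^2)\eta-T\sqrt{\kappa'/2}-T(2K^2/N)^{j+1}.\tag{5}$$

If all positions are frozen, Lemma 4 with $L=1$ bounds the gap by $\sqrt{\kappa'/2}$. The right side of (5) is then nonpositive. So assume that some position is diffuse.

**The new instance.** Divide $N$ new arms into $K$ classes, one for each position. A frozen class has one arm, and a diffuse class has at least $\lfloor N/K\rfloor$ arms. The new planted slate $z$ takes an independent uniform arm from each class.

- To sample from $P_0'$, draw $v\sim P_0$. Give each arm of class $i$ an independent *label* distributed as $S_i$. An arm with label $a$ shows $v_a$.
- To sample from $P_z'$, draw a fresh copy $s$ of $S$ and draw $v\sim P_s$. Give $z_i$ the label $s_i$, and label all other arms as before.

Under $P_0'$, two arms have the same label with probability at most $\eta$. The reference value therefore rises by at most $K^2\eta$. The planted value is unchanged.

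**Indistinguishability.** Suppose a slate $B$ contains at most $j$ diffuse arms of $z$. Since $j\le1$, the labels on $B$ have the same joint law under $P'_z$ and $P'_0$. We may therefore generate the labels as in $P'_z$ for both laws, and change only the law of $v$.

Condition on the labels that are drawn independently of $s$. The set of labels on $B$ is then a function of $s$ with at most $M^j$ values. Lemma 4 bounds the total variation on $B$ by $\sqrt{\kappa'/2}$.

A fixed $B$ contains more than $j$ diffuse arms of $z$ with probability at most $(K/\lfloor N/K\rfloor)^{j+1}\le(2K^2/N)^{j+1}$. Lemma 3 now gives (5). Let $\kappa\to0$ and then $\eta\to0$. ∎

## B Proof of the Entropy Formula

### B.1 A linear environment

Fix $0<\beta'<\beta$ and a random solution $U$ whose ratio in (2) exceeds $\beta'$. It is supported on a finite set $E'\subseteq E$. Put $h=\max_iH(U_{E_i})$, measured in bits.

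Concatenate $n_0=\lfloor\log_2(N/K)/(h+\eta)\rfloor$ independent copies of $U$. Condition on the event that every slot projection and every target projection is weakly $\eta$-typical. For large $N$, this event has probability at least $1/2$. After conditioning, a slot takes at most $2^{n_0(h+\eta)}$ values. Each value of target $j$ has probability at most $2\cdot2^{-n_0(H(U_{A_j})-\eta)}$.

For small fixed $\eta$ and large $N$, we thus obtain a random solution $u$ over some $\mathbb F_2^n$ such that:

- each $u_{E_i}$ takes at most $N/K$ values;
- every value of each $u_{A_j}$ has probability at most $N^{-\beta'}$.

Create a *data arm* $(i,w)$ for each slot $i$ and each value $w$ of $u_{E_i}$. In every round, draw an independent uniform $\lambda_\omega\in\mathbb F_2^n$ for each channel $\omega=(j,e)$ with $e\in E'$. The arm $(i,w)$ shows the data $x_{e'}(\omega)=\langle\lambda_\omega,w_{e'}\rangle$ for $e'\in E_i$. Its other entries are zero.

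By linearity, the arms $(i,u_{E_i})$ always display a common solution. Its target bits are

$$b_j(u)=\sum_{e\in A_j\cap E'}\langle\lambda_{(j,e)},u_e\rangle.$$

Say that a slate *exposes* $j$ if every $u_e$ with $e\in A_j$ lies in the span of the vectors $w_{e'}$ carried by the slate's data arms. We need two facts.

**(L1)** A fixed slate exposes $j$ with probability $O(N^{-\beta'})$. Indeed, the span has at most $2^{K|E'|}$ elements, so only boundedly many values of $u_{A_j}$ are exposed.

**(L2)** Given $u$ and the data on a slate, the bits $b_j(u)$ of the unexposed targets are independent and uniform. Indeed, different targets use disjoint channels, and the channels remain independent given the data. If $u_e$ lies outside the span, then $\langle\lambda_{(j,e)},u_e\rangle$ is conditionally uniform.

### B.2 Proof of Theorem 6(a)

For each $j$, add $\lfloor N/K\rfloor$ pairs of arms. This uses at most $N$ arms in total. The paired arms and any leftover arms have zero data.

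Under $P_0$, each pair shows bits $(\sigma,1-\sigma)$ with its own fair coin $\sigma$. Every other arm shows an independent fair bit. Complementing all bits preserves $P_0$ and negates every $t_j$, so every slate has mean reward $1/2$.

The planted slate consists of the arms $(i,u_{E_i})$ and an independent uniform pair for each $j$. Under $P_s$, that pair uses $\sigma=1-b_j(u)$. Then every $t_j$ equals $1$, so the planted slate is perfect.

By (L2), $P_s^B=P_0^B$ unless, for some $j$, the slate $B$ both meets the chosen pair and exposes $j$. By (L1), this has probability $O(N^{-1-\beta'})$. Lemma 3 gives

$$\mathfrak R_f(N,T)/T\ge\tfrac12-O(TN^{-1-\beta'}).$$

Choose $\beta'>\alpha-1$. The matching upper bound follows from (1) and (4). ∎

### B.3 Covering the consistent tuples

A *display* for a pattern is a list of maps $\varphi_i:\mathcal X\to V^{(E_i)}\cup\{\bot\}$ for $i\in[k]$. A tuple of arms $a\in[N]^k$ is *consistent* at $v$ if the values $\varphi_i(v_{a_i})$ are the restrictions of one solution $\xi(a,v)$. Two tuples *match on $j$* at $v$ if both are consistent and their solutions agree on $A_j$.

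**Lemma 11 (Covering).** *Fix a pattern of exponent $\beta$, a display, $\gamma\in(0,1)$ and $C\ge1$. Let $\mathcal H$ be a set of tuples, each consistent with $P_0$-probability at least $\gamma$. Then there is a set of centers $\mathcal C\subseteq\mathcal H$ with*

$$|\mathcal C|\le(4J/\gamma)N^{\beta+k/C}$$

*and the following property. For each $a\in\mathcal H$, there are $a'\in\mathcal C$ and $j$ such that $a$ and $a'$ match on $j$ with $P_0$-probability at least $\gamma^{C+1}$.*

*Proof.* Call two tuples *close* if, for some $j$, they match on $j$ with probability at least $\gamma^{C+1}$. Every member of $\mathcal H$ is close to itself. Let $\mathcal C$ be a maximal subset of $\mathcal H$ with no two distinct close members. It has the covering property, so it remains to bound its size.

Let $m$ be the least integer with $\gamma^{Cm}\le1/(2JN^k)$. Then $\gamma^m\ge\gamma(2JN^k)^{-1/C}$. Draw $v^1,\dots,v^m$ independently from $P_0$.

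Call $a\in\mathcal C$ *isolated* if it is consistent at all $m$ samples and, for each $j$, no other center matches it on $j$ at all $m$ samples. This has probability at least

$$\gamma^m-JN^k\gamma^{(C+1)m}\ge\gamma^m/2.$$

Fix samples for which the number $I$ of isolated centers is at least $\gamma^m|\mathcal C|/2$. Let $a$ be a uniform isolated center, and put $U=(\xi(a,v^t))_{t\le m}$. This is a random solution over $V^m$.

By isolation, $H(U_{A_j})=\log I$ for every $j$. Since $U_{E_i}$ is a function of the arm $a_i$, we have $H(U_{E_i})\le\log N$. Definition (2) gives $I\le N^\beta$, and the size bound follows. ∎

### B.4 Proof of Theorem 6(b)

**Lemma 12.** *Let $f$ be the reward (3), with $\beta\ge1$. For $\alpha>1+\beta$ and $\eta\in(0,1)$, there is $c>0$ such that the following holds for large $N$. Every instance with leak at most $N^{-\alpha}$ and planted value at least $1-c$ has a slate $s'$ in the support of $S$ and an index $j$ with $\mathbb E_{P_0}t_j(v_{s'})\ge1-\eta$.*

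*Proof.* First enlarge the pattern. Add a new variable $e_j$ to each target $A_j$, and give it two singleton slots $(j,\pm)$. These display $y$ and $1+y$, where $\mathbb F_2$ is identified with a line in $V$. Each old slot displays its part of the data.

The enlarged pattern has $K$ slots. Its exponent is at most $\beta+1$, because $e_j$ adds at most one slot's entropy to its target. On a consistent slate, $t_j$ is determined by the enlarged target $j$.

Choose $C\ge1$ with $\beta+1+K/C<\alpha$. Put $\zeta=\eta/(8K+8)$, and choose $\gamma<1$ with $\gamma^{C+1}\ge1-\zeta$. Write $\mathbb P_1$ for the law of $(S,v)$ with $v\sim P_S$, and $\mathbb P_0$ for its law with $v\sim P_0$.

**Step 1: consistency passes to the reference law.** If $f<1$, then $f\le1-1/(2J)$. Hence $\mathbb P_1(f(v_S)<1)\le2Jc$. A slate with reward $1$ is consistent.

Inconsistency is a union of at most $K^2$ events: a slot violates one of its equations, or two slots disagree. Each event involves at most two positions. Since $\alpha>2$, Lemma 4 with $L=N^2$ gives

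$$\mathbb P_0(S\text{ is inconsistent})\le2JK^2c+o(1).$$

Let $\mathcal H$ consist of the slates in the support of $S$ that are consistent with $P_0$-probability at least $\gamma$. For small $c$ and large $N$, Markov's inequality gives $\Pr(S\notin\mathcal H)\le\zeta$. We also require $2Jc\le\eta/8$.

**Step 2: choose a center.** Lemma 11 gives $o(N^\alpha)$ centers. Let $S'$ and $j=j(S)$ be the center and target assigned to $S$. If $S\notin\mathcal H$, use any fixed center and target. With $\mathbb P_0$-probability at least $1-2\zeta$, the slates $S$ and $S'$ match on $j$.

**Step 3: agreement passes to the planted law.** Consider the following $K+1$ events:

- $S'$ is inconsistent;
- for a position $i$, the displays of $S_i$ and $S_i'$ differ on some variable of target $j$.

Each has $\mathbb P_0$-probability at most $2\zeta$. Each depends on $v$ only through a set of arms that takes $o(N^\alpha)$ values, namely $S'$ or $\{S_i,S'_i\}$. By Lemma 4, each has $\mathbb P_1$-probability at most $2\zeta+o(1)$.

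If none of these events occurs and $f(v_S)=1$, then $t_j(v_{S'})=t_j(v_S)=1$. Therefore

$$\mathbb P_1\big(t_j(v_{S'})=1\big)\ge1-3\eta/8-o(1).$$

**Step 4: return to the reference law.** Apply Lemma 4 with $W(S)=S'$. For large $N$, the last event has $\mathbb P_0$-probability at least $1-\eta/2$. Under $\mathbb P_0$, the vector $v$ is independent of $S$. So some fixed pair $(s',j)$ satisfies $P_0(t_j(v_{s'})=1)\ge1-\eta/2$. Since $t_j\ge-1$, the lemma follows. ∎

By (4) and Lemma 12, for large $N$ every instance with leak at most $N^{-\alpha}$ has

$$\mathrm{gap}\le\frac12-\min\Big\{c,\frac{1-\eta}{2J}\Big\}.$$

This holds for every $\alpha>1+\beta$, so (1) proves part (b). If $J=1$ and the planted value is $1$, the gap is at most $\eta/2$ for arbitrary $\eta$. The final claim of Theorem 6 now follows from Lemma 2 and from the fact that the planted slate in Section B.2 is perfect. ∎

## C Realizing the Orders

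### C.1 Proof of Corollary 7

Start with a rational pattern from Section 5 and its reward $f$. Number the outcomes $0,\dots,q-1$. On the grid of points $i/(2q-1)$, $0\le i<2q$, let $\psi$ decode the $i$-th point as $\min\{i,2q-1-i\}$. Put

$$f'(x)=\frac1Z\Big(f(\psi(x))+2q\sum_ix_i\Big),\qquad Z=1+2qK.$$

One grid step raises the linear term by more than one, so $f'$ is increasing. We claim that $\operatorname{ord}_{f'}(1/(2Z))=1+\beta$.

For the lower bound, encode each outcome in Section B.2 by an independent uniform choice between its two preimages. Every arm then has mean $1/2$. The gap is $1/(2Z)$, and the total variation bound is unchanged.

For the upper bound, suppose that the leak is at most $N^{-\alpha}$ with $\alpha>1+\beta$, and that $Z\cdot\mathrm{gap}\ge1/2-c'$. Let $\ell(B)=2q\sum_i\mathbb E_{P_0}v_{B_i}$ and $\ell^*=\max_B\ell(B)$. Applying Lemma 4 to each position shows that the planted mean of the linear term is $\mathbb E\ell(S)+o(1)$.

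The exchange used in (4) preserves $\ell$. Hence, for large $N$,

$$\mathbb E[1-f(\psi(v_S))]+\mathbb E[\ell^*-\ell(S)]\le2c'.$$

Condition on the event $\ell(S)\ge\ell^*-4c'$, which has probability at least $1/2$. The leak at most doubles, and the decoded planted value is at least $1-4c'$.

For small $c'$, apply Lemma 12 with $\eta=1/2$ and a slightly smaller $\alpha$. It gives a slate $s'$ with $\mathbb E_{P_0}t_1\ge1/2$ and $\ell(s')\ge\ell^*-4c'$. The original instance therefore has $Z\cdot\mathrm{gap}\le1/4+4c'+o(1)$. This is a contradiction when $c'<1/20$, so (1) proves the claim.

Finally, extend $f'$ to $[0,1]^K$ as its expectation under independent unbiased rounding to adjacent grid points. The extension is increasing and Lipschitz. It has the same minimax regret: the adversary may stay on the grid, and the learner may round its observations, which is equivalent to rounding the sequence in advance. ∎

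### C.2 An entropy inequality for rotations

Fix integers $m\ge3$ and $n$ with $n(m-1)\ge m(m+1)$. Fix also integers $0\le d<r$, and put $\theta=d/r$ and $b=(n+\theta)/m$.

Take $n+1$ blocks of $d$ variables, called *heads*, and $n$ blocks of $r-d$ variables, called *tails*. For any distinct heads $\mathsf P,\mathsf P'$ and distinct tails $\mathsf Q,\mathsf Q'$, add $r$ *sum variables*. They are defined by the coordinatewise equations

$$Z=(\mathsf P,\mathsf Q)+(\mathsf Q',\mathsf P').$$

There is one slot for each ordered choice of distinct heads $\mathsf P^1,\dots,\mathsf P^{m+1}$ and distinct tails $\mathsf Q^1,\dots,\mathsf Q^{m+1}$. It contains:

- the first $m-1$ heads and tails, and all sum variables formed from them;
- the sum $(\mathsf P^m,\mathsf Q^m)+(\mathsf Q^{m+1},\mathsf P^{m+1})$.

Since $m-1\ge2$, each equation lies inside a slot. The only target is the set of all variables. The number $k$ of slots depends on $m$ and $n$ alone.

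**Lemma 13.** *Every random solution satisfies $H(U)\le\frac bk\sum_iH(U_{E_i})$. The pattern has exponent $b$.*

*Proof.* All entropies below are averaged over the ordered choice of blocks. Let $H_p$ be the entropy of $p$ heads together with $p$ tails.

Write $X=(\mathsf P^m,\mathsf Q^m)$ and $Y=(\mathsf P^{m+1},\mathsf Q^{m+1})$, with entries indexed by $0,\dots,r-1$ modulo $r$. The last sum in the slot is $Z_t=X_t+Y_{t+d}$. Let $G$ denote the first $m-1$ heads and tails.

Let $a_t$ be the entropy of $X_t$ given the earlier entries of its block and the other $2m+1$ chosen blocks. By averaging, the corresponding quantity for $Y_t$ is also $a_t$. Put $a'=\sum_{t<d}a_t$ and $a=\sum_ta_t$.

The variables conditioned on in the definition of $a_t$ determine $G$, $Z_{<t}$ and $Y_{t+d}$. Likewise, those conditioned on for $Y_{t+d}$ determine $G$, $Z_{<t}$ and $X_t$. Hence

$$H(Z_t\mid Z_{<t},G)\ge\max\{a_t,a_{t+d}\}\ge(1-w_t)a_t+w_ta_{t+d},\qquad w_t=\frac{t}{br}.$$

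Sum over $0\le t<r$. The coefficient of $a_t$ is $1-\theta/b$ for $t\ge d$, and $1+(1-\theta)/b$ for $t<d$. Thus

$$\frac bk\sum_iH(U_{E_i})\ge bH_{m-1}+(b-\theta)a+a'.\tag{6}$$

Given $m+1$ heads and $m+1$ tails, a further head has entropy at most $a'$, and a further tail has entropy at most $a-a'$. Therefore

$$H(U)\le H_{m+1}+(n-m-1)a+a'.\tag{7}$$

Submodularity also gives $H_{m-1}\ge(m-1)a$. It makes $p\mapsto H_p$ concave, so $H_{m+1}\le\frac{m+1}{m-1}H_{m-1}$. Subtract (7) from (6) and use $n+\theta=bm$:

$$\frac bk\sum_iH(U_{E_i})-H(U)\ge\Big(b-\frac{m+1}{m-1}\Big)\big(H_{m-1}-(m-1)a\big)\ge0.$$

If the heads and tails consist of independent fair bits, every slot has entropy $mr$ and the total entropy is $nr+d$. This attains the ratio $b$. ∎

### C.3 Proof of Theorem 8

Given $\beta>1$, take $m\ge3$ so large that $n=\lfloor m\beta\rfloor$ satisfies $n(m-1)\ge m(m+1)$. Choose rationals $\theta_\nu\in[0,m\beta-n]$ that converge to $m\beta-n$.

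Form the disjoint union of the corresponding patterns. Its $i$-th slot is the union of their $i$-th slots, and its target is the set of all variables. Solutions supported on one component show that its exponent is at least $\beta$.

Conversely, let $U=(U^1,U^2,\dots)$ be a random solution. Only finitely many components are nonzero. Apply Lemma 13 conditionally to obtain

$$H(U^\nu\mid U^{<\nu})\le\frac\beta k\sum_iH(U^\nu_{E_i}\mid U^{<\nu})\le\frac\beta k\sum_iH(U^\nu_{E_i}\mid U^{<\nu}_{E_i}).$$

Summing over $\nu$ gives $H(U)\le\beta\max_iH(U_{E_i})$.

For $2\le\beta<3$, we can take $m=3$, so that $6\le n\le8$. Then $k\le(9\cdot8\cdot7\cdot6)(8\cdot7\cdot6\cdot5)<6\cdot10^6$. ∎

### C.4 Proof of Theorem 9

Let $\overline{\Gamma_n^*}$ be the closure of the set of vectors $(H(X_A))_{A\subseteq[n]}$ arising from finitely valued random variables $X_1,\dots,X_n$. We use two known facts:

- $\overline{\Gamma_n^*}$ is a convex cone (Zhang & Yeung, 1997).
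- No algorithm decides, given $n$ and an integer vector $h$, whether $h\in\overline{\Gamma_n^*}$ (Yashfe, 2025, Theorem 1).

We may assume $h\ge0$ and $h(\varnothing)=0$, since other vectors lie outside the cone. Put $M=\max\{1,\max_Ah(A)\}$. Take variables $X_1,\dots,X_n,Z_1,\dots,Z_{2M}$ and no equations. For every $A\subseteq[n]$:

- make $X_A\cup Z_B$ a slot whenever $|B|=M-h(A)$;
- make $X_A\cup Z_B$ a target whenever $|B|=2M-h(A)$.

Setting all variables equal to one fair bit shows that $\beta\ge1$. The target $Z_{[2M]}$ is a union of two slots, so $\beta\le2$. We claim that $\beta=2$ exactly when $h\in\overline{\Gamma_n^*}$.

Suppose $h\in\overline{\Gamma_n^*}$. Take $X$ with entropy vector near $h$, and let the $Z_i$ be fair bits, independent of each other and of $X$. Slot entropies are then near $M$ and target entropies are near $2M$. Hence $\beta=2$.

Now suppose $\beta=2$. Rescale a maximizing sequence of entropy vectors so that the largest slot value is $M$. The sequence is bounded, so it has a limit point $G$. This vector is at most $M$ on slots and at least $2M$ on targets.

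Let $z(t)$ be the average of $G(Z_B)$ over $|B|=t$. It is concave, with $z(0)=0$, $z(M)\le M$ and $z(2M)\ge2M$. These conditions force $z(t)=t$.

Let $c_A(t)$ be the average of $G(X_A\cup Z_B)-G(Z_B)$ over $|B|=t$. It is nonincreasing in $t$, so

$$h(A)\le c_A(2M-h(A))\le c_A(M)\le c_A(M-h(A))\le h(A).$$

Thus $h=(c_A(M))_A$. A vector of conditional entropies is a convex combination of entropy vectors. Since $\overline{\Gamma_n^*}$ is a closed convex cone, it contains $h$.

The table (3) is computable from $h$. By Theorem 6, its order at accuracy $1/2$ lies in $[2,3]$ and equals $3$ exactly when $h\in\overline{\Gamma_n^*}$. ∎

## D Proof of Theorem 10

### D.1 The link

Repeat every channel countably many times. Then $V=\mathbb F_2^{(D\times\mathbb N)}$, and each $b_j$ becomes a vector in $\mathbb F_2^{(\mathbb N)}$. There are two kinds of letters:

- a *data letter* $(i,x)$ has a tag $i\in[k]$ and data $x\in V^{(E)}$;
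- a *free letter* is a list $(y^1,\dots,y^J)$ of vectors in $\mathbb F_2^{(\mathbb N)}$.

The display $\varphi_i$ returns $x|_{E_i}$ on a data letter with tag $i$. It returns $\bot$ on every other letter.

A multiset of $K$ letters *passes test $j$* if it has exactly one data letter with each tag, these letters are consistent, and the vectors $y^j$ of its $F$ free letters sum to $b_j$. Its reward is the fraction of tests it passes.

Enumerate the letters and identify the $n$-th with the number $(K+1)^{-n}$. These numbers form $\mathcal X$. The terminating base-$(K+1)$ expansion of a sum of $K$ letters determines their multiset. Define $g$ at each such sum to be the corresponding reward, and set $g=0$ elsewhere.

### D.2 Lower bound

Use the data arms of Section B.1, tagged by their slots, with $L$ independent copies of each channel. Make all other arms free, and form $F$ disjoint groups of $\lfloor N/K\rfloor$ free arms. Under $P_0$, all free vectors are independent and uniform in $\mathbb F_2^L$. Every slate then has mean reward at most $2^{-L}$.

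Plant the arms $(i,u_{E_i})$ and one independent uniform arm from each group. Given the data, make the vectors of these $F$ arms uniform subject to passing every test. Any $F-1$ of them remain independent and uniform.

By (L2), a slate sees the reference law unless it contains all $F$ planted free arms and exposes some target. By (L1), this has probability $O(N^{-F-\beta'})$. Lemma 3 gives $\rho_f(\alpha)\ge1-2^{-L}$ for $\alpha<F+\beta$. Now let $L\to\infty$.

### D.3 Upper bound

Fix $\alpha>F+\beta$, and choose $C\ge1$ with $F+\beta+k/C<\alpha$. Put

$$\gamma=\frac1{2K^k},\qquad\tau=\gamma^{C+1},\qquad c=\frac{\tau}{16J}.$$

We show that, for large $N$, every instance with leak at most $N^{-\alpha}$ has gap at most $1-c$. We may assume that its planted value is at least $1-c$. Then $\mathbb E\,P_S(f(v_S)<1)\le Jc$.

For each $s$, let $a(s)$ be the ordered $k$-tuple of its arms that is most likely to be consistent under $P_s$. There are at most $K^k$ such tuples, so

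$$P_s(a(s)\text{ is consistent})\ge P_s(f(v_s)=1)/K^k.$$

Apply Lemma 11 to the set $\mathcal H$ of all tuples that are consistent with $P_0$-probability at least $\gamma$. Let $a'$ be the center assigned to $a=a(s)$, and put $a'=a$ if $a\notin\mathcal H$. The set $W(s)$ of arms in $a$ or $a'$ has size at most $2k\le K$. It takes at most $N^k=o(N^\alpha)$ values.

Call $s$ *good* if

$$P_s(f(v_s)<1)\le\tau/4\quad\text{and}\quad\mathrm{TV}(P_s^{W(s)},P_0^{W(s)})\le\tau/4.$$

By Markov's inequality and Lemma 4, $S$ is good with probability at least $3/4-o(1)$.

Fix a good $s$. Its tuple $a$ is consistent with $P_0$-probability at least $(1-\tau/4)/K^k-\tau/4\ge\gamma$, so $a\in\mathcal H$. For some $j$, the tuples $a$ and $a'$ therefore match on $j$ with $P_0$-probability at least $\tau$. With $P_s$-probability at least $\tau/2$, they match on $j$ and also $f(v_s)=1$.

On this event, the $F$ arms of $s$ outside $a$ show free letters, while the arms of $a'$ show data letters with distinct tags. These $K$ arms are therefore distinct. They form a slate $s'$, which passes test $j$ on the event. Hence $\mathbb E_{P_s}f(v_{s'})\ge\tau/(2J)$.

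Let $s'$ be a fixed slate when $s$ is not good. Then $s'$ takes at most $|\mathcal C|N^F+1=o(N^\alpha)$ values. By Lemma 4, the reference value is at least $3\tau/(8J)-o(1)$, which exceeds $c$ for large $N$. The gap is thus at most $1-c$. Since $\alpha>F+\beta$ was arbitrary, (1) gives the upper bound.

Finally, suppose the pattern is finite. Keeping only $L$ copies of each channel, and free vectors in $\mathbb F_2^L$, leaves finitely many letters. The lower bound $1-2^{-L}$ still holds for $\alpha<F+\beta$. Restricting the outcomes cannot increase the regret, so $\rho_f(F+\beta+\eta)$ stays below one by a margin independent of $L$. For large $L$, the order at accuracy $1-2^{-L}$ therefore lies in $[F+\beta,F+\beta+\eta]$. ∎
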